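# Where Is the Loop? Chromatic Growth in the Chase of BDD Rule Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a bounded derivation depth (bdd) rule set, arbitrarily large tournaments in the chase force a loop. We ask how far from the nearest loop a highly chromatic part of the chase can lie. For finite bdd rule sets, finite databases and the oblivious chase, we prove that $n$ terms at distance at least $r$ from every loop can be colored with $O(\log^{(r)} n)$ colors, where $\log^{(r)}$ is the $r$-fold iterated logarithm. This is optimal for every $r$. Even infinite distance does not bound the number of colors: we construct a bdd rule set whose chase has a loop-free connected component of infinite chromatic number. We also show that the largest chromatic number of $n$ terms is either $\Theta(\log^{(s)} n)$ for some $s\ge0$ or grows more slowly than every iterated logarithm. Finally, the same method shows that a chase with no loop at all is finitely colorable, as conjectured by Larroque, Ostropolski-Nalewaja and Thomazo.

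## 1 Introduction

In ontology-based query answering, a database $\mathcal I$ is queried together with a set $\mathcal R$ of existential rules. The answers can be read off the *chase*, a usually infinite universal model of $\mathcal I$ and $\mathcal R$. A rule set has *bounded derivation depth* (bdd) exactly when every conjunctive query can be rewritten into a union of conjunctive queries to be evaluated on $\mathcal I$ alone. This is a condition on queries, and rather little is known about the shape it imposes on the chase.

**Finite controllability.** Gogacz and Marcinkowski [9] conjectured that for bdd rule sets, entailment over finite models agrees with unrestricted entailment. They proved this for single-head rules over binary signatures. Finite controllability also holds for guarded rules [2] and sticky rules [10], while the general conjecture is listed as open in [17].

**Tournaments and loops.** Fix a binary predicate $\mathtt E$, and call an atom $\mathtt E(a,a)$ a *loop*. Larroque, Ostropolski-Nalewaja and Thomazo [14] showed that a bdd chase with arbitrarily large $\mathtt E$-tournaments has a loop. They conjectured that infinite chromatic number has the same effect.

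Their proof, carried out in a normalized chase, says more than their theorem: it finds the loop on a vertex of the tournament. For chromatic number the loop can be somewhere else.

**Example.** Let the chase create infinitely many elements, a term for each pair $(x,y)$ of them, and an edge from $(x,y)$ to $(y,z)$. The pairs with $x\neq y$ carry no loops, yet they induce a graph of infinite chromatic number. The loops sit on the pairs $(y,y)$, one step away.

This raises the question of the present paper. *How far from the nearest loop can a highly chromatic part of the chase be?*

**Contributions.** Our first answer is that each step away from the loops costs one logarithm. Throughout, rule sets and databases are finite, the chase is oblivious, and colorings disregard loops.

**Theorem 1.** *For every bdd rule set $\mathcal R$, database $\mathcal I$ and $r\ge0$, there is a constant $c_r$, computable from $\mathcal R$, $\mathcal I$ and $r$, with the following property. Let $X$ be a set of $n\ge1$ terms of the chase such that no directed $\mathtt E$-walk of length less than $r$ leads from $X$ to a loop. Then $X$ can be colored with at most $c_r\log^{(r)}n$ colors.*

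A tournament on $n$ vertices needs $n$ colors, so the case $r=1$ contains the theorem of [14]. One might expect the number of colors to become bounded when no loop can be reached at all. Our second answer is that it does not.

**Theorem 2.** *There are a bdd rule set over a binary signature and a one-fact database such that, in every universal model, the connected component of the database has no loop and has infinite chromatic number.*

Section 3 completes the picture with three further results.

- Theorem 1 is optimal for every $r$, and also in the limit $r=\infty$ (Theorem 3).
- The chromatic number of $n$ terms grows either like an iterated logarithm, with shift graphs as witnesses, or more slowly than all of them (Theorem 4).
- If the whole chase is loop-free, then it is finitely colorable (Theorem 5).

The last statement is the conjecture of [14], and would also follow from finite controllability. Theorems 1–4 are of a different kind. Their substance concerns chases that do have loops, where finite controllability of the loop query says nothing. Together, Theorems 2 and 5 show that infinite chromatic number forces a loop, but possibly only in another connected component.

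**Related work.** Lemmas 7 and 8 adapt the peak removing argument and the valley queries of [14]. What we add is that exchanging the two sides of a valley gives another query over the same chase, so the argument can be iterated.

The logarithm gained in each round comes from the classical relation between a digraph and its line digraph [8, 12], which also underlies distributed color reduction [5, 15]. Halevi, Kaplan and Shelah [11] find shift graphs in $\omega$-stable graphs of uncountable chromatic number. Adenwalla et al. [1] study the chromatic number of graphs defined by equality patterns between tuples, where shift graphs are a basic example.

The construction for Theorem 2 generalizes the rule set $\mathcal T_d$ of Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph [16], from which we take the sink and pin rules. Its analysis resembles subword reversing [7], and its growth mechanism imitates the relations of Baumslag's group [3].

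**Organization of the paper.** Section 2 fixes notation and Section 3 states the remaining results. Section 4 decomposes definable graphs into valleys, and Section 5 derives the upper bounds. Section 6 proves Theorem 2. A Turing machine construction is deferred to Appendix A.

## 2 Preliminaries

### 2.1 Rules and the Chase

An *instance* is a set of atoms, always including the nullary atom $\top$. A *database* is a finite instance. A *rule* has the form $B(\bar x,\bar y)\to\exists\bar z\,H(\bar y,\bar z)$, where $B$ and $H$ are conjunctions of relational atoms without constants.

A *trigger* is a rule together with a homomorphism from its body into an instance. Applying it adds a copy of the head, with fresh *nulls* for $\bar z$. The oblivious chase $Ch(\mathcal I,\mathcal R)$ applies every trigger exactly once. We list the triggers as $\tau_1,\tau_2,\dots$ in order of application and write $\mathcal C_i$ for the instance obtained after $\tau_i$, with $\mathcal C_0=\mathcal I$. Terms created earlier are *older*.

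The chase is a *universal model*: it maps to every model of $\mathcal I$ and $\mathcal R$ by a homomorphism fixing the terms of $\mathcal I$. *Connected components* refer to the graph that joins terms occurring in a common atom.

### 2.2 UCQ-rewritability

A rule set is bdd if and only if it is *UCQ-rewritable* (see [14, Proposition 4]). This means that every conjunctive query (CQ) $q$ has a finite union of CQs $\mathtt{rew}(q)$ such that, for all $\mathcal I$ and $\bar a$,
$$\mathcal I,\mathcal R\models q(\bar a)\iff\mathcal I\models\mathtt{rew}(q)(\bar a).$$
Disjuncts may equate answer variables. For a bdd rule set, $\mathtt{rew}(q)$ can be computed [13]. We use three standard facts.

- **Small witnesses.** $\mathcal R$ is bdd if and only if for each $q$ there is $N$ such that, whenever $\mathcal I,\mathcal R\models q(\bar a)$, some $\mathcal I_0\subseteq\mathcal I$ with at most $N$ atoms already entails $q(\bar a)$ under $\mathcal R$. The finitely many isomorphism types of such witnesses form the rewriting.
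- **Stacking** [14, Lemma 5]. If $\mathcal R_1$ and $\mathcal R_2$ are bdd and no head predicate of $\mathcal R_2$ occurs in a body of $\mathcal R_1$, then $\mathcal R_1\cup\mathcal R_2$ is bdd.
- Rule sets with single-atom bodies are bdd [4]. So is a single rule whose head predicates do not occur in its body.

### 2.3 Graphs

Graphs are directed and may have loops. A *coloring* gives different colors to distinct adjacent vertices, and $\chi$ denotes the chromatic number. We write $D[X]$ for the subgraph induced by $X$. A graph *contains* another if it has a copy of it as a not necessarily induced subgraph. For $x\ge1$, put
$$\log^{(0)}x=x,\qquad\log^{(r+1)}x=\max\{1,\log_2\log^{(r)}x\}.$$

The *line digraph* $L(H)$ has the edges of $H$ as vertices, with an edge from $(u,v)$ to $(v,w)$. If $H$ has no loops, then $\chi(H)\le2^{\chi(L(H))}$: color each vertex by the set of colors of its outgoing edges.

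The *shift graph* $\mathrm{Sh}_s(m)$ has the increasing $(s+1)$-tuples over $\{1,\dots,m\}$ as vertices. It has an edge from $(i_0,\dots,i_s)$ to $(i_1,\dots,i_{s+1})$ whenever $i_0<\dots<i_{s+1}$. Thus $\mathrm{Sh}_0(m)$ is a transitive tournament and $\mathrm{Sh}_{s+1}(m)\cong L(\mathrm{Sh}_s(m))$. It follows that, for $m>s$,
$$\chi(\mathrm{Sh}_s(m))\ge\log^{(s)}m.\tag{1}$$
Taking $m=\lfloor n^{1/(s+1)}\rfloor$ gives a graph with at most $n$ vertices and chromatic number $\Omega(\log^{(s)}n)$. We also note that, for $m\ge2s+3$,
$$\text{some two vertices of }\mathrm{Sh}_s(m)\text{ are joined by }m-2s-2\text{ directed walks of length }s+2.\tag{2}$$
These are $(1,\dots,s+1)$ and $(m-s,\dots,m)$, with one walk for each intermediate value.

## 3 The Main Results

The *loop distance* of a vertex is the least length of a directed walk from it to a vertex with a loop, or $\infty$ if there is no such walk. The *chromatic growth* of a graph $D$ is
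$$\chi_D(n)=\max\{\chi(D[X]) : |X|\le n\}.$$
The *graph of the chase* has the terms as vertices and the $\mathtt E$-atoms as edges. A *rate* is a computable, nondecreasing, unbounded function $\lambda:\mathbb N\to\mathbb N$.

**Theorem 3 (Optimality).**

1. *For each $r$ there are a bdd rule set and a database whose chase has sets of at most $n$ terms that need $\Omega(\log^{(r)}n)$ colors and are at distance at least $r$ from all loops, even if directions are ignored.*
2. *For every bdd rule set and database there is a rate $\lambda$ such that, for all large $n$, any $n$ terms of infinite loop distance can be colored with at most $\log^{(\lambda(n))}n$ colors.*
3. *For every rate $\lambda$, the rule set of Theorem 2 can be chosen so that, for all large $n$, the loop-free component has a set of at most $n$ terms that needs at least $\log^{(\lambda(n))}n$ colors.*

**Theorem 4 (Growth).** *Let $G$ be the graph of the chase of a database under a bdd rule set.*

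1. *If for some $s$ the graph $G$ contains $\mathrm{Sh}_s(m)$ for all $m$, then $\chi_G(n)=\Theta(\log^{(s)}n)$ for the least such $s$.*
2. *Otherwise, $\chi_G(n)=o(\log^{(s)}n)$ for every $s$.*

*Every $s\ge0$ occurs in the first case, and the second case occurs with $\chi_G$ unbounded.*

For instance, growth of order $\sqrt n$, $\log^2n$ or $\sqrt{\log n}$ is impossible.

**Theorem 5 (Colorability).** *If the chase of a database under a bdd rule set has no loop, then its graph has finite chromatic number.*

## 4 Reducing to Valleys

### 4.1 Recording Triggers

**Rule set surgery.** As in [14], we first replace the database $\mathcal I$ by the rule with body $\top$ that creates a copy of $\mathcal I$. By stacking, the rule set remains bdd. Next, for every rule $\rho$, we add to its head an atom $\mathtt T_\rho(\bar x,\bar y,\bar z)$ listing all its variables, where $\mathtt T_\rho$ is a fresh predicate. The $\mathtt T_\rho$-atom created by a trigger is its *record*. Neither step changes the graph of the chase, up to isomorphism.

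**Lemma 6.** *If $\mathcal R$ is bdd, then so is the rule set $\mathcal R^+$ obtained by adding the atoms $\mathtt T_\rho$.*

*Proof.* Let $\mathcal J,\mathcal R^+\models q(\bar a)$ for a database $\mathcal J$. Call a finite $M\subseteq Ch(\mathcal J,\mathcal R^+)$ a *witness* if $M,\mathcal R^+\models q(\bar a)$. The image of a match of $q$ is a witness with at most $|q|$ atoms. We look for a witness of bounded size inside $\mathcal J$.

Given a witness $M$, let $i$ be the largest index such that $M$ contains the record of $\tau_i$ and that record is not in $\mathcal J$. Put $i=0$ if there is none. All $\mathtt T$-atoms of $M$ lie in $\mathcal C_i$.

Read the other atoms of $M$ as a CQ whose answer variables are their terms from $\mathcal C_i$. This CQ is entailed by $\mathcal C_i$ and $\mathcal R$. Hence it is entailed under $\mathcal R$ by a set $N\subseteq\mathcal C_i$ without $\mathtt T$-atoms, whose size is bounded in terms of $|M|$ and the signature. Together with the $\mathtt T$-atoms of $M$, the set $N$ forms a witness $M_1\subseteq\mathcal C_i$.

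If $i=0$, we are done. Otherwise, replace the atoms of $M_1\setminus\mathcal C_{i-1}$ by the body of $\tau_i$. They can be derived again from this body, and the nulls of $\tau_i$ occur neither in $\mathcal C_{i-1}$ nor in $\bar a$. So the result is a witness with one record fewer. The process ends after at most $|q|+1$ rounds. ∎

Until the end of Section 5, $\mathcal R$ denotes the bdd rule set after both steps, and $\mathcal C=Ch(\{\top\},\mathcal R)$. We may assume that $\mathcal C$ has at least one term.

### 4.2 Removing Peaks

Let $z$ be an existential variable of a rule $\rho$, and let $v$ be any variable of $\rho$. The *step* $(\rho,z,v)$ maps a null created as $z$ by a $\rho$-trigger to the value of $v$ in that trigger. An *address* is a finite sequence of steps. Every term is created by exactly one trigger, so an address is a partial function on $\mathcal C$. It is defined by a CQ over the predicates $\mathtt T_\rho$, possibly with equalities.

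**Lemma 7.** *Suppose $\mathcal C\models q(\bar a)$. Then some disjunct of $\mathtt{rew}(q)$, say with $p$ atoms, has a match at $\bar a$ with the following property. For every atom $\alpha\ne\top$ of its image, there is one entry of $\bar a$ from which all terms of $\alpha$ are reached by addresses of length at most $p$.*

*Proof.* The *rank* of an atom is the least $i$ such that it belongs to $\mathcal C_i$. Among all matches at $\bar a$ of disjuncts of $\mathtt{rew}(q)$, choose one whose image $M$ minimizes $\sum2^i$, summed over the distinct positive ranks $i$ occurring in $M$.

Let $i$ be such a rank. We claim that some null of $\tau_i$ occurs in $\bar a$ or in an atom of $M$ of larger rank. Otherwise, replace the atoms of rank $i$ by the body of $\tau_i$. The resulting instance still entails $q(\bar a)$ under $\mathcal R$, so it satisfies $\mathtt{rew}(q)$ at $\bar a$. It has lost rank $i$ and gained only smaller ranks, which contradicts minimality.

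From a null of $\tau_i$, every term of $\tau_i$ is reached in one step. By induction on $j$, all terms of the trigger with the $j$-th largest rank in $M$ are therefore reached from a single entry of $\bar a$ in at most $j$ steps. ∎

### 4.3 Derived Graphs

From now on, a *query* is a formula built from atoms and equalities using $\wedge$ and $\exists$. Its *size* is the number of its relational atoms, so equalities are not counted. A query $\delta(\bar x,\bar y)$, with $\bar x$ and $\bar y$ disjoint tuples of the same length, defines a graph on tuples of terms of $\mathcal C$. We call such graphs *definable*.

**Lemma 8 (Valleys).** *From a query $\delta(\bar x,\bar y)$ one can compute queries $\varphi_j(\bar x,\bar u_j)$ and $\psi_j(\bar y,\bar u_j)$, for $j=1,\dots,k$, such that:*

1. *in $\mathcal C$, the queries $\varphi_j$ and $\psi_j$ define partial functions $f_j:\bar x\mapsto\bar u_j$ and $g_j:\bar y\mapsto\bar u_j$;*
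2. *in every model of $\mathcal R$, the formula $\varphi_j(\bar x,\bar u_j)\wedge\psi_j(\bar y,\bar u_j)$ implies $\delta(\bar x,\bar y)$;*
3. *if $\mathcal C\models\delta(a,b)$, then $f_j(a)=g_j(b)$ for some $j$.*

*The number $k$ is bounded in terms of $\mathcal R$ and the size of $\delta$, independently of the length of $\bar x$.*

*Proof.* Eliminate the equalities that involve quantified variables. Then $\delta$ becomes $\theta\wedge q$, where $\theta$ consists of equalities between free variables and $q$ is an ordinary CQ, possibly $\top$. The answer variables of $q$ are the free variables that occur in its atoms.

A *plan* chooses a disjunct $q'$ of $\mathtt{rew}(q)$, say with $p$ atoms. For each atom $\alpha\neq\top$ of $q'$, it also chooses an answer variable $v_\alpha$ of $q$, and an address of length at most $p$ for each argument of $\alpha$. The number of plans depends only on $q$ and $\mathcal R$. Up to renaming there are finitely many $q$ of a given size, which gives the bound on $k$.

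The formula of a plan is the conjunction of $\theta$, the atoms and equalities of $q'$, and the statements that each argument of $\alpha$ is reached from $v_\alpha$ by its address. With the existential variables of $q'$ quantified, it implies $\delta$ in every model of $\mathcal R$. By Lemma 7, every edge defined by $\delta$ satisfies the formula of some plan.

We split this formula in two. An atom $\alpha$ and its address statements go to the left if $v_\alpha\in\bar x$, and to the right otherwise. An equality goes to the left if it mentions a variable of $\bar x$, and to the right otherwise. Let $V_1$ consist of $\bar x$ and the variables on the left, and let $V_2$ consist of $\bar y$ and the variables on the right. Let $\bar w$ enumerate $V_1\cap V_2$. With $\bar u$ fresh, put
$$\varphi(\bar x,\bar u)=\exists(V_1\setminus\bar x)\,(\text{left}\wedge\bar u=\bar w),\qquad\psi(\bar y,\bar u)=\exists(V_2\setminus\bar y)\,(\text{right}\wedge\bar u=\bar w).$$
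Then $\exists\bar u\,(\varphi\wedge\psi)$ is equivalent to the formula of the plan, which gives (2) and (3) of the lemma. In $\mathcal C$, each variable of $V_1$ is determined by $\bar x$ through an address or an equality, and likewise for $V_2$ and $\bar y$. This gives (1). ∎

Let $D$ be the graph defined by $\delta$. Its edges are exactly the pairs $(a,b)$ with $f_j(a)=g_j(b)$ for some $j$. The $j$-th *derived graph* $D_j$ has an edge from $g_j(a)$ to $f_j(a)$ for every $a$ at which both are defined. It is again definable, by the query
$$\delta_j(\bar u,\bar u')=\exists\bar x\,\big(\psi_j(\bar x,\bar u)\wedge\varphi_j(\bar x,\bar u')\big).$$
A *$j$-fiber* is a set of the form $\{a: f_j(a)=g_j(a)=u\}$. Any two elements of a fiber, equal or not, form an edge of $D$.

## 5 Proving the Upper Bounds

### 5.1 Gaining a Logarithm

**Lemma 9.** *Let $X$ be a finite set of vertices of $D$ that meets each fiber in at most $t$ elements. Let $N\ge1$ be an integer with $\chi(D_j[f_j(X)])\le N$ for all $j$. Then*
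$$\chi(D[X])\le(t+1)^k\,(2k4^k+1)\,\log_2(N+1).$$

*Proof.* Color each $D_j[f_j(X)]$ by a map $c_j$ into $\{1,\dots,N\}$. Within each $j$-fiber, give the elements $a\in X$ distinct indices $i_j(a)\in\{1,\dots,t\}$. Put $i_j(a)=0$ if $a$ lies in no $j$-fiber. Define
$$\begin{aligned}
\mathrm{Out}(a)&=\{(j,c_j(f_j(a))) : i_j(a)=0\text{ and }f_j(a)\text{ is defined}\},\\
\mathrm{In}(a)&=\{(j,c_j(g_j(a))) : i_j(a)=0\text{ and }g_j(a)\in f_j(X)\}.
\end{aligned}$$
These sets are disjoint. Indeed, if $j$ contributes to both, then $g_j(a)$ and $f_j(a)$ are distinct and adjacent in $D_j[f_j(X)]$. Each set has at most one element for each $j$, so at most $(N+1)^{2k}$ pairs $(\mathrm{Out}(a),\mathrm{In}(a))$ occur.

A uniformly random subset of $\{1,\dots,k\}\times\{1,\dots,N\}$ contains $\mathrm{Out}(a)$ and avoids $\mathrm{In}(a)$ with probability at least $4^{-k}$. Take $m=\lfloor2k4^k\ln(N+1)\rfloor+1$ independent such subsets. Since $(N+1)^{2k}e^{-m/4^k}<1$, there is a choice $Z_1,\dots,Z_m$ in which every $a\in X$ has an index $\ell(a)$ with
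$$\mathrm{Out}(a)\subseteq Z_{\ell(a)},\qquad\mathrm{In}(a)\cap Z_{\ell(a)}=\emptyset.$$

Color $a$ by $(i_1(a),\dots,i_k(a),\ell(a))$. Suppose that $a\ne b$ have the same color and $f_j(a)=g_j(b)$. If $i_j(a)\neq0$, then $a$ and $b$ lie in the same $j$-fiber and have the same index, which is impossible. So $i_j(a)=i_j(b)=0$. Then $(j,c_j(f_j(a)))$ belongs to both $\mathrm{Out}(a)$ and $\mathrm{In}(b)$, contradicting $\ell(a)=\ell(b)$. ∎

### 5.2 Distance from the Loops

*Proof of Theorem 1.* We prove the statement for all definable graphs $D$ by induction on $r$, with a constant computed from the defining query. For $r=0$, the constant $1$ works.

Let $r\ge1$, and let all vertices of $X$ have loop distance at least $r$. Then $X$ has no loops, so it meets no fiber.

We claim that the vertices of $f_j(X)$ have loop distance at least $r-1$ in $D_j$. Let $a\in X$, and let $f_j(a)=u_0,u_1,\dots,u_\ell$ be a walk in $D_j$ that ends at a loop. Put $u_{\ell+1}=u_\ell$. For $1\le i\le\ell+1$, choose $a_i$ with $g_j(a_i)=u_{i-1}$ and $f_j(a_i)=u_i$. Then $a,a_1,\dots,a_{\ell+1}$ is a walk in $D$, and $a_{\ell+1}$ has a loop. Hence $\ell+1\ge r$, as claimed.

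Since $|f_j(X)|\le n$, induction gives a computable $c\ge1$ with $\chi(D_j[f_j(X)])\le c\log^{(r-1)}n$ for all $j$. Lemma 9 with $t=0$ yields
$$\chi(D[X])\le(2k4^k+1)\log_2\!\big(1+c\log^{(r-1)}n\big)\le(2k4^k+1)\big(1+\log_2(1+c)\big)\log^{(r)}n.\qquad∎$$

*Proof of Theorem 3(1).* Take the database $\{\mathtt{Nat}(0)\}$ and the rules
$$\begin{aligned}
\mathtt{Nat}(x)&\to\exists y\;\mathtt{Succ}(x,y)\wedge\mathtt{Nat}(y),\\
\mathtt{Nat}(x_0)\wedge\dots\wedge\mathtt{Nat}(x_r)&\to\exists z\;\mathtt P(x_0,\dots,x_r,z),\\
\mathtt P(x_0,\dots,x_r,z)\wedge\mathtt P(x_1,\dots,x_{r+1},z')&\to\mathtt E(z,z').
\end{aligned}$$
This rule set is bdd by stacking. Apart from isolated terms, the graph $G_r$ of its chase has vertex set $\mathbb N^{r+1}$ and all edges from $(x_0,\dots,x_r)$ to $(x_1,\dots,x_{r+1})$.

The loops are on the constant tuples, and the number of distinct entries changes by at most one along an edge. So the increasing tuples are at undirected distance at least $r$ from all loops. They contain every $\mathrm{Sh}_r(m)$, and (1) applies. ∎

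*Proof of Theorem 3(2).* The constants $c_r$ are computable. Hence there is a computable increasing sequence $N_r$ such that $c_{r+1}\log^{(r+1)}n\le\log^{(r)}n$ for all $n\ge N_r$. Let $\lambda(n)$ be the largest $r$ with $N_r\le n$, or $0$ if there is none, and apply Theorem 1 with distance $\lambda(n)+1$. ∎

### 5.3 Shift Graphs

*Proof of Theorem 4.* Say that a graph *has order $s$* if it contains $\mathrm{Sh}_s(m)$ for all $m$. We show by induction on $s$ that a definable graph $D$ with no order smaller than $s$ satisfies $\chi_D(n)=O(\log^{(s)}n)$. This is trivial for $s=0$.

Let $s\ge1$. Fibers are complete graphs and $D$ does not have order $0$, so the fibers have size at most some $t$.

If $D_j$ contains a graph $H$, then $D$ contains $L(H)$. To see this, choose for each edge $(u,u')$ of $H$ a vertex $a$ with $g_j(a)=u$ and $f_j(a)=u'$. Distinct edges get distinct vertices, and consecutive edges get adjacent ones. So no $D_j$ has an order smaller than $s-1$. By induction, $\chi_{D_j}(n)=O(\log^{(s-1)}n)$ for all $j$, and Lemma 9 gives $\chi_D(n)=O(\log^{(s)}n)$.

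Together with (1), this proves the first case. In the second case the bound holds for all $s$, and $\log^{(s+1)}n=o(\log^{(s)}n)$.

The graph $G_r$ above has order $r$. Two of its vertices are joined by at most one directed walk of each length up to $r+1$, so by (2) it has no smaller order. The example for the second case is given in Section 6.4. ∎

### 5.4 Chases without Loops

Repeated derivation produces ever larger queries, and the constants in Lemma 9 grow with them. When the loop query is false, its rewriting lets us keep the queries small.

*Proof of Theorem 5.* Write $\mathrm{Loop}$ for $\exists x\,\mathtt E(x,x)$, and let $K\ge1$ bound the number of atoms in the disjuncts of $\mathtt{rew}(\mathrm{Loop})$. Call a query $\delta(\bar x,\bar y)$ *forcing* if $\exists\bar x\,\delta(\bar x,\bar x)$ and $\mathcal R$ together entail $\mathrm{Loop}$. The query $\mathtt E(x,y)$ is forcing. Since $\mathcal C$ is a loop-free model of $\mathcal R$, forcing queries define loop-free graphs. We need two further observations.

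*If $\delta$ is forcing, so is each $\delta_j$.* Indeed, $\delta_j(\bar u,\bar u)$ provides an $\bar x$ with $\varphi_j(\bar x,\bar u)\wedge\psi_j(\bar x,\bar u)$. By Lemma 8(2), this implies $\delta(\bar x,\bar x)$ in every model of $\mathcal R$.

*The graph of a forcing query is a subgraph of the graph of a forcing query of size at most $K$.* Form an instance from the atoms of $\delta$ by identifying variables according to its equalities and to $\bar x=\bar y$. This instance entails $\mathrm{Loop}$ under $\mathcal R$, so at most $K$ of its atoms do. Keep one original atom for each of these, keep all equalities, and delete the other atoms.

Now fix $n\ge1$. Let $M$ be the maximum of $\chi_D(n)$ over all graphs $D$ defined by forcing queries, on tuples of any length. Then $1\le M\le n$. By the second observation, $M$ is attained by a query of size at most $K$. Lemma 8 splits this query into at most $k_0$ valleys, where $k_0$ depends only on $\mathcal R$ and $K$.

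Its fibers are empty, and its derived graphs are defined by forcing queries. So Lemma 9 applies with $t=0$ and $N=M$:
$$M\le(2k_04^{k_0}+1)\log_2(M+1).$$
This bounds $M$ independently of $n$. By compactness, the graph of the chase is finitely colorable. ∎

## 6 Proving Theorem 2

We first show that certain terminating string rewriting systems give bdd rule sets. We then choose a system whose words grow faster than the logarithms of Section 5 can compensate.

### 6.1 From String Rewriting to Rule Sets

Let $\Sigma=\Sigma^\uparrow\uplus\Sigma^\downarrow$ be a finite alphabet of binary predicates, divided into *up* and *down* letters. A *peak system* $\mathcal S$ is a finite set of string rewriting rules
$$\mathtt u\mathtt d\to w,\qquad\mathtt u\in\Sigma^\uparrow,\quad\mathtt d\in\Sigma^\downarrow,\quad w\in\Sigma^+.$$
It *terminates* if no word starts an infinite rewriting sequence. Write $w(x,y)$ for a directed path from $x$ to $y$ labeled $w$, with distinct variables. The rule set $\mathcal R_{\mathcal S}$ consists of:

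- the *peak rule* $w(x,y)\to\exists z\;\mathtt u(x,z)\wedge\mathtt d(z,y)$, for each rule $\mathtt u\mathtt d\to w$ of $\mathcal S$;
- the *pin rules* $\mathtt c(x_1,x_2)\to\exists z\;\mathtt u(x_i,z)$ and $\mathtt c(x_1,x_2)\to\exists z\;\mathtt d(z,x_i)$, for all $\mathtt c\in\Sigma$, $\mathtt u\in\Sigma^\uparrow$, $\mathtt d\in\Sigma^\downarrow$ and $i\in\{1,2\}$;
- the *sink rule* $\top\to\exists z\;\bigwedge_{\mathtt c\in\Sigma}\mathtt c(z,z)$.

**Proposition 10.** *If $\mathcal S$ terminates, then $\mathcal R_{\mathcal S}$ is bdd.*

Fix a database $\mathcal J$. The bodies of peak and pin rules are connected, so the part of the chase generated from the sink shares no term with the rest. Call the rest $\mathcal B$.

Every atom of $\mathcal B\setminus\mathcal J$ is *owned* by the null created with it, and its other term is older. A null created by a pin rule owns one atom. A null created by a peak rule owns two atoms and has a *base path*, the image of the body of its trigger.

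A *walk* traverses $\Sigma$-atoms, each either forward or backward. A step along an owned atom is *ascending* if it goes toward the owner, and *descending* otherwise. A *peak* is an ascending step followed by a descending step. Both atoms of a peak are owned by the null in the middle, so there are three kinds of peaks.

1. Both steps use the same atom. A *cancellation* deletes them. Exactly one of the two is a backward step.
2. The steps use the up atom and then the down atom, both forward. A *replacement* substitutes the base path for them.
3. The steps use the down atom and then the up atom, both backward. We call this a *backward peak* and leave it alone.

Cancellations and replacements are *moves*. They preserve the endpoints of the walk and create no backward steps.

Label a walk by a word over $\Sigma\cup\Sigma^{-1}$. A cancellation deletes a letter together with its inverse, and a replacement applies a rule of $\mathcal S$. These operations on words terminate, since the first reduces the number of inverse letters, while the second preserves that number and terminates by assumption. They are also finitely branching. By König's lemma, the number of moves and the lengths of all walks produced are bounded in terms of $\mathcal S$ and the initial length.

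We will use one more observation. A walk that starts at a term of $\mathcal J$ and has no peak consists of steps along atoms of $\mathcal J$, followed by ascending steps.

The *height* of a term of $\mathcal B$ is the least length of a descending walk from it to a term of $\mathcal J$.

**Lemma 11.** *If $s$ and $t$ occur in a common atom of $\mathcal B$, then the height of $t$ is bounded in terms of $\mathcal S$ and the height of $s$.*

*Proof.* This is clear if $t$ is a term of $\mathcal J$ or owns the atom. Otherwise $s$ owns it. Take a shortest ascending walk from $\mathcal J$ to $s$, followed by the descending step to $t$. Reverse the whole walk if necessary, so that the step between $s$ and $t$ is forward.

The backward steps are now all ascending or all descending, so no backward peak can ever arise. Applying moves as long as possible gives a walk of bounded length between $\mathcal J$ and $t$ without peaks. By the observation above, its length bounds the height of $t$. ∎

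A finite set $M\subseteq\mathcal B$ is *grounded* if each of its nulls owns an atom of $M$. A null is *open* in $M$ if it owns two atoms of $M$ but its base path is not contained in $M$.

**Lemma 12.** *If $M$ is grounded and has an open null, then there is a grounded $M'\supseteq M$ with fewer open nulls, whose size is bounded in terms of $\mathcal S$ and $|M|$.*

*Proof.* Let $z$ be open, with owned atoms $\mathtt u(x,z)$ and $\mathtt d(z,y)$. Inside $M$, choose an ascending walk $P$ from $\mathcal J$ to $x$ and a descending walk $Q$ from $y$ to $\mathcal J$. Both have length at most $|M|$. Start with the walk
$$P\cdot\mathtt u(x,z)\cdot\mathtt d(z,y)\cdot Q,$$
make the replacement at $z$, and continue making moves as long as possible. Let $M'$ consist of $M$ and all atoms on all these walks. Its size is bounded as required.

Every walk in the sequence has the form $P'\pi Q'$, where $P'$ is a prefix of $P$, $Q'$ is a suffix of $Q$, and $\pi$ has only forward steps. If the last walk has a backward peak, then that peak joins $P'$ to $Q'$. In that case $\pi$ is empty and the walk lies in $M$. If the last walk has no peak, it lies in $\mathcal J$. So the last walk always lies in $M\cup\mathcal J$.

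A null of $M'$ that does not occur in $M$ must therefore disappear from the walk at some point. This happens only through a move at that null, so it owns an atom of $M'$. Hence $M'$ is grounded.

Now let $\alpha\in M'\setminus M$ be owned by a null $s$. A step along $\alpha$ is eventually removed by a move at $s$. This move is not a cancellation, because a cancellation involves a backward step, and all backward steps use atoms of $M$. So it is a replacement, and the base path of $s$ lies in $M'$.

It follows that a null open in $M'$ has both its atoms in $M$, and so is open in $M$. The null $z$ is no longer open. ∎

*Proof of Proposition 10.* Consider a match in the chase of a CQ $q$ at a tuple of terms of $\mathcal J$. Below, "bounded" means bounded in terms of $\mathcal S$ and $q$. Connected components of the image that contain only nulls can be mapped to the sink. Let $M_0\subseteq\mathcal B$ be the rest of the image.

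By repeated use of Lemma 11, all terms of $M_0$ have bounded height. Adding a shortest descending walk from each of them gives a grounded set of bounded size. By repeated use of Lemma 12, this extends to a grounded set $M$ of bounded size with no open nulls.

Let $\mathcal J_0$ consist of $M\cap\mathcal J$ and, for each term of $\mathcal J$ occurring in $M\setminus\mathcal J$, one $\Sigma$-atom of $\mathcal J$ containing that term. Such an atom exists, since the rules only attach atoms to terms that already occur in $\Sigma$-atoms.

We map $M$ to $Ch(\mathcal J_0,\mathcal R_{\mathcal S})$, fixing the terms of $\mathcal J$ and treating the nulls from oldest to youngest. If a null owns two atoms of $M$, then its base path lies in $M$ and has already been mapped, so its peak rule supplies an image. If it owns one atom, then the image of the other term of that atom occurs in a $\Sigma$-atom, so a pin rule supplies an image. Thus $\mathcal J_0$ is a witness of bounded size. ∎

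### 6.2 Pumps

A *pump* is a terminating peak system with an up letter $\mathtt b$, down letters $\mathtt a$ and $\#$, and integers $\kappa\ge1$ and $n_0,n_1,\dots\ge0$, such that:

- every rule with $\#$ on its left side has $\#$ on its right side;
- $\mathtt b^\kappa\mathtt a^{n_i}\#\;\to^*\;\mathtt a^{n_{i+1}}\#\,\mathtt b^\kappa$ for all $i$.

Given a pump $\mathcal S$, we take the database $\{\mathtt{Nat}(0)\}$ and add to $\mathcal R_{\mathcal S}$ the two rules
$$\begin{aligned}
\mathtt{Nat}(x)&\to\exists y\;\mathtt{Nat}(y)\wedge\mathtt a(x,x)\wedge\mathtt a(x,y)\wedge\#(x,y)\wedge\mathtt b(x,x),\\
(\mathtt b^\kappa\mathtt a^{n_0}\#)(x,y)&\to\mathtt E(x,y).
\end{aligned}$$
The resulting rule set is bdd, by Proposition 10 and stacking. Let $\mathcal B$ be the connected component of $0$ in its chase. It is the chase under all rules except the sink rule. We denote its $\mathtt{Nat}$-terms by $0,1,2,\dots$.

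**Lemma 13.** *The component $\mathcal B$ has no $\mathtt E$-loop. For every $r$, there is a homomorphism from $\mathrm{Sh}_r(n_r+2)$ to its $\mathtt E$-graph.*

*Proof.* On $\mathbb Z$, let $\mathtt{Nat}$ hold everywhere, interpret $\#$ and $\mathtt E$ as $<$, and interpret all other letters as $\le$. This structure satisfies every rule except the sink rule. For a peak rule, take $z=x$: the body gives $x\le y$, and it gives $x<y$ when $\mathtt d=\#$. The other rules are immediate. So $\mathcal B$ maps to this structure and has no $\mathtt E$-loop.

For a word $w$, let $[w]$ be the graph of pairs joined in $\mathcal B$ by a directed path labeled $w$. It has two properties.

- If $w\to^*w'$, then $[w']\subseteq[w]$, by the peak rules.
- If $H$ maps to $[ww']$, then $L(H)$ maps to $[w'w]$. For each edge of $H$, choose a $ww'$-path between the images of its ends, and send the edge to the term reached after $w$.

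Put $W_i=\mathtt b^\kappa\mathtt a^{n_i}\#$. If $H$ maps to $[W_{i+1}]$, these properties show that $L(H)$ maps to
$$[\mathtt a^{n_{i+1}}\#\,\mathtt b^\kappa]\subseteq[W_i].$$
The graph $[W_r]$ contains all pairs $(i,j)$ with $0\le i<j\le n_r+1$, so it contains $\mathrm{Sh}_0(n_r+2)$. After $r$ steps, $\mathrm{Sh}_r(n_r+2)$ maps to $[W_0]$, which is the $\mathtt E$-graph of $\mathcal B$. ∎

### 6.3 A Pump with Four Rules

Take up letters $\mathtt b,\mathtt t$, down letters $\mathtt a,\#$, and the rules
$$\mathtt{ba}\to\mathtt{tb},\qquad\mathtt b\#\to\mathtt a\#\mathtt b,\qquad\mathtt{ta}\to\mathtt{aat},\qquad\mathtt t\#\to\#.$$

**Lemma 14.** *This system is a pump with $\kappa=2$, $n_0=0$ and $n_{i+1}=2^{2^{n_i}}$.*

*Proof.* On words without $\mathtt b$, define
$$\mu(\varepsilon)=1,\qquad\mu(\mathtt aw)=\mu(\#w)=\mu(w)+1,\qquad\mu(\mathtt tw)=3\mu(w).$$
The last two rules strictly decrease $\mu$, in any context.

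Write an arbitrary word as $w_0\mathtt bw_1\mathtt b\cdots\mathtt bw_k$, with no $\mathtt b$ inside the $w_i$. No rule changes $k$. Each of the first two rules removes the first letter of some $w_i$ and otherwise changes only $w_{i-1}$. So every rule decreases $(\mu(w_k),\dots,\mu(w_0))$ lexicographically, and the system terminates.

The condition on $\#$ is visible in the rules. Finally,
$$\mathtt b\mathtt a^n\#\;\to^*\;\mathtt t^n\mathtt a\#\mathtt b\;\to^*\;\mathtt a^{2^n}\mathtt t^n\#\mathtt b\;\to^*\;\mathtt a^{2^n}\#\mathtt b.$$
Applying this twice gives the required derivation. ∎

*Proof of Theorem 2.* Use the pump of Lemma 14. By Lemma 13 and (1), the component $\mathcal B$ is loop-free, and for every $r$ its chromatic number is at least
$$\log^{(r)}(n_r+2)\ge n_{\lfloor r/2\rfloor}.$$
This tends to infinity.

Any universal model has homomorphisms to and from the chase that fix $0$. They restrict to homomorphisms between the components of $0$. The first shows that the component in the universal model is loop-free, and the second then shows that its chromatic number is infinite. ∎

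### 6.4 Counting Paths

To finish the proof of Theorem 4, we show that the graph of this entire chase, including the part generated from the sink, falls under the second case. Its chromatic growth is unbounded by Theorem 2.

Let $\mathcal J$ now consist of the database and the atoms created by the $\mathtt{Nat}$-rule and the sink rule. All other $\Sigma$-atoms are owned. We claim that for each word $w$, the number of directed $w$-paths between two given terms has a bound depending only on $w$. We use well-founded induction on the rewriting relation.

A directed path without peaks consists of descending steps, then steps in $\mathcal J$, then ascending steps. Given the lengths of these parts, the first part is determined by the initial term and the last part by the final term. Each step in $\mathcal J$ allows at most two choices. So the number of such paths is bounded.

A directed path with a peak is determined by the position of the peak, the rule that created it, and the path obtained by the replacement, since a trigger creates only one null. The label of that path is obtained from $w$ by one rewriting step, so the induction hypothesis applies.

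Taking $w=(\mathtt{bb}\#)^\ell$ bounds the number of directed $\mathtt E$-walks of length $\ell$ between any two terms. By (2), there is no $s$ for which the graph contains all $\mathrm{Sh}_s(m)$. ∎

## 7 Discussion

**The role of Boolean queries.** Call a CQ *rooted* if each of its connected components contains an answer variable. The sink rule does not affect the answers to rooted CQs. Deleting it from the rule set of Theorem 2 therefore gives a rule set under which every rooted CQ is UCQ-rewritable, and whose whole chase is loop-free with infinite chromatic number. So Theorem 5 fails if only rooted queries are assumed rewritable. This explains why its proof rewrites the Boolean loop query.

**Finite models.** Every finite model of the example in Theorem 2 has a loop in the component of the database, although no universal model has one there. This is consistent with finite controllability, because the loop query is entailed through the sink. It shows that a construction of finite models for bdd rule sets cannot always keep the loop-free components of the chase loop-free.

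**The size of rewritings.** The pump of Lemma 14 rewrites $(\mathtt{bb}\#)^\ell$ into words whose length is a tower of exponentials of height about $2\ell$. We do not know whether non-elementary growth is necessary.

**Question 15.** *Suppose that the sizes of rewritings under $\mathcal R$ are bounded by an elementary function of the size of the query. Is every loop-free component of the chase finitely colorable?*

## A Proof of Theorem 3(3)

Davis [6] proved that every total computable function is computed, in unary, by a deterministic one-tape Turing machine that halts from *every* finite configuration. We use the following consequence. For each total computable $F$, there is such a machine that, started on the first cell of $\mathtt a^n$ with $n\ge1$, halts with at least $F(n)$ nonblank cells. Each of its instructions either writes a symbol or moves the head.

**Lemma 16.** *For every total computable $F$ with $F(n)\ge1$ for all $n$, there is a pump with $\kappa=1$, $n_0=1$ and $n_{i+1}\ge F(n_i)$.*

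*Proof.* Take a machine as above, with tape alphabet $\Gamma$, blank $\square$ and initial state $q_0$.

The up letters are $\mathtt b$, $\mathtt p$, $\vdash$, the states $q$, and a *barred* copy $\bar c$ of each $c\in\Gamma$. The down letters are $\#$, $\mathtt l$, the letters of $\Gamma$, and a copy $\check q$ of each state. We call $\mathtt b,\mathtt p,\mathtt l,q,\check q$ *heads*.

For each state $q$ and each $c\in\Gamma$, include one rule according to the instruction for $(q,c)$:

| Instruction | Rule |
|---|---|
| write $c'$, enter $q'$ | $qc\to q'c'$ |
| move right, enter $q'$ | $qc\to\bar c\,q'$ |
| move left, enter $q'$ | $qc\to\check q'c$ |
| none (halt) | $qc\to\mathtt l\,c$ |

For all $q$ and $c$, also include
$$\mathtt{ba}\to{\vdash}q_0\mathtt a,\qquad\bar c\,\check q\to qc,\qquad{\vdash}\check q\to{\vdash}q\square,\qquad q\#\to q\square\#,$$
$$\bar c\,\mathtt l\to\mathtt l\,c,\qquad{\vdash}\mathtt l\to\mathtt p,\qquad\mathtt pc\to\mathtt{ap},\qquad\mathtt p\#\to\#\mathtt b.$$
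This is a peak system that satisfies the condition on $\#$. From $\mathtt b\mathtt a^n\#$ with $n\geq1$, it simulates the machine, returns to $\vdash$, and rewrites every represented tape cell as $\mathtt a$. It ends at $\mathtt a^{n'}\#\mathtt b$ with $n'\ge F(n)$.

It remains to prove termination. Each rule has exactly one head on each side, so heads can be tracked along a derivation and keep their order. In an infinite derivation, consider the rightmost head that is rewritten infinitely often. From some point on, no head to its right is rewritten.

Heads to its left do not change the word to its right. They also do not change the maximal block of barred letters immediately to its left, because neither side of any rule ends in a barred letter.

The number of letters $\#$ to the right of our head never increases, and it decreases whenever the head uses $\mathtt p\#\to\#\mathtt b$. So eventually it stops using this rule. After that, it can only pass through the phases $\mathtt b$, machine states ($q$ or $\check q$), $\mathtt l$ and $\mathtt p$, in this order. Each phase is finite:

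- The phase $\mathtt b$ lasts one step.
- In the machine phase, the barred block to the left, the head, and the maximal $\Gamma$-block to the right describe a finite configuration. The head simulates the run from this configuration, using at most three rewriting steps per instruction, unless it gets stuck earlier. This run halts.
- In the phase $\mathtt l$, each step shortens the barred block or ends the phase.
- In the phase $\mathtt p$, each step shortens the word to the right.

This contradicts the choice of the head. ∎

Now let $\lambda$ be a rate. Decreasing $\lambda$ only strengthens the claim, so we may assume $\lambda(n)\le\log^{(2)}n$ for $n\ge1$. Apply Lemma 16 to the increasing computable function
$$F(i)=i+1+\max\big(\{0\}\cup\{n:\lambda(n)\le i+2\}\big),$$
and build the rule set of Section 6.2. Note that $n_i\ge i$ for all $i$.

For large $n$, put $r=\lambda(n)-1$ and $m=\lceil\log_2n\rceil$. Then $r\ge1$, $m>r$, and
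$$n_r\ge F(n_{r-1})\ge F(r-1)\ge n\ge m.$$
By Lemma 13, $\mathrm{Sh}_r(m)$ maps to the loop-free component $\mathcal B$. Its image has at most $m^{r+1}\le n$ terms. By (1), this image needs at least
$$\log^{(r)}m\ge\log^{(\lambda(n))}n$$
colors. As in the proof of Theorem 2, the conclusion passes to every universal model. ∎
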